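# On Multivariate Discrete Moment Problems: A Tiling Criterion for the Dual Feasibility of Newton Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multivariate discrete moment problem (MDMP) one bounds $E[f(\mathbf X)]$ for a finitely supported random vector whose moments are known for the orders in a set $H$. The Min Algorithm produces bases from Newton interpolation that are dual feasible whenever certain divided differences of $f$ are nonnegative. Mádi-Nagy [*SIAM J. Optim.*, 19 (2009)] extended it to higher dimensions by prescribing bivariate moments along the edges of a star. We ask which other sets $H$ would serve.

Let $H$ be a lower set and $\mathcal A$ a set of orders. We prove that the Newton basis of the increasingly ordered support is dual feasible, for all supports and all $f$ with nonnegative divided differences of the orders in $\mathcal A$, if and only if the complement of $H$ has a fractional tiling by coordinate cones with apexes in $\mathcal A$. If mixed moments are given on the cliques of a graph, and $\mathcal A$ consists of the minimal missing orders, then some Newton basis is dual feasible for all such $f$ exactly when the graph is chordal. Finally, under Mádi-Nagy's assumption on $f$, we extend the Min Algorithm from stars to trees. We compute in polynomial time a bound at least as good as those of all the resulting bases, over all spanning trees.

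**Key words.** discrete moment problem, dual feasible basis, Newton interpolation, Stanley decomposition, chordal graph, probability bounds

**AMS subject classifications.** 90C05, 60E15, 65D05, 05E45

## 1. Introduction.

### 1.1. Discrete moment problems.

Let $\mathbf X=(X_1,\dots,X_s)$ take its values in $Z=Z_1\times\cdots\times Z_s$, where $Z_j\subset\mathbb R$ has $n_j+1\ge2$ elements. Put
$$N=\{0,\dots,n_1\}\times\cdots\times\{0,\dots,n_s\}.$$
Throughout, $H\subset N$ is a nonempty *lower set*: $\beta\in H$ and $0\le\alpha\le\beta$ imply $\alpha\in H$. Given the moments $\mu_\alpha=E[\mathbf X^\alpha]$, $\alpha\in H$, the sharp lower bound for $E[f(\mathbf X)]$ is the value of the linear program
$$\min\sum_{\mathbf z\in Z}f(\mathbf z)p_{\mathbf z}\quad\text{subject to}\quad\sum_{\mathbf z\in Z}\mathbf z^\alpha p_{\mathbf z}=\mu_\alpha\ \ (\alpha\in H),\qquad p_{\mathbf z}\ge0.\tag{1.1}$$
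Upper bounds are obtained by passing to $-f$.

Problem (1.1) is badly conditioned, and its size is exponential in $s$. One therefore looks for bases whose dual feasibility follows from the signs of divided differences of $f$. Prékopa found all of them for $s=1$ [16] and gave multivariate families in [17]. Mádi-Nagy and Prékopa [14] obtained many for $s=2$ by their Min and Max Algorithms. Hou and Prékopa [10] treated given marginals and covariances.

Mádi-Nagy [13] carried the Min Algorithm to arbitrary $s$ by changing $H$. Besides univariate moments, he uses only those of the pairs $(X_1,X_j)$, so the pairs form a star. His proof, like that in [14], rests on a remainder formula derived for the particular set $H$. To find the best bound, he evaluates all the orders of the support that the algorithm generates.

### 1.2. The choice of the moments.

What is it about the star that makes this work, and which other sets of moments share the property? We answer this for bases that come from Newton interpolation, the type used in [13] and [14].

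Theorem 3.1 treats an arbitrary lower set and an arbitrary list of nonnegative divided differences. It shows that dual feasibility on all increasingly ordered supports is equivalent to a tiling condition that involves neither $f$ nor $Z$. When the apexes of the tiling can be taken at the minimal missing orders, Theorem 3.2 determines all the orders of the support that can be used.

Theorem 4.1 shows that, with sign conditions at the minimal missing orders, the star can be replaced by any chordal graph. No other graph will do, on any support and in any order. With bivariate moments and the unchanged assumption of [13], the increasing order works on all supports precisely for forests (Corollary 4.2). Under that assumption, Theorem 4.3 removes the exhaustive search over orders and also selects the tree.

For one function, the indicator of a union of events, trees and chordal graphs are familiar. They occur in the bounds of Hunter [11], Bukszár and Prékopa [2], Dohmen [3], and Boros and Veneziani [1]. Simplicial complexes and monomial ideals were applied to such bounds by Naiman and Wynn [15] and by Sáenz-de-Cabezón and Wynn [18]. Our tilings are a fractional form of the decompositions of Stanley [19]. Our negative results concern Newton bases only and do not exclude dual feasible bases of other shapes.

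Section 2 collects the facts on interpolation. Section 3 proves the criterion, section 4 applies it to graphs, and section 5 contains examples.

## 2. Newton bases of the MDMP.

An *enumeration* of $Z$ lists each $Z_j$ as $z_{j0},\dots,z_{jn_j}$, in any order. For $\beta\in N$ write
$$\mathbf z_\beta=(z_{1\beta_1},\dots,z_{s\beta_s}),\qquad\omega_{j,b}(x)=\prod_{k<b}(x-z_{jk}),\qquad\omega_\beta(\mathbf z)=\prod_j\omega_{j,\beta_j}(z_j).$$
We put $|\beta|=\sum_j\beta_j$ and $\operatorname{supp}\beta=\{j:\beta_j>0\}$. The unit vectors are $e_j$, and $e_K=\sum_{j\in K}e_j$.

A *divided difference of order* $\alpha$ is taken on a set $V_1\times\cdots\times V_s\subset Z$ with $|V_j|=\alpha_j+1$, by applying the univariate divided difference $[V_j]$ in each variable. Let $[\alpha]f$ be the one with $V_j=\{z_{j0},\dots,z_{j\alpha_j}\}$. By comparing degrees,
$$\text{a divided difference of order }\alpha\text{ of }\omega_\beta\text{ equals }0\text{ if }\alpha\not\le\beta,\text{ and }1\text{ if }\alpha=\beta.\tag{2.1}$$

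Newton's formula, applied in each variable, gives the first of the following identities on $Z$. The second is a definition.
$$f=\sum_{\beta\in N}[\beta]f\,\omega_\beta,\qquad L_Hf=\sum_{\beta\in H}[\beta]f\,\omega_\beta.\tag{2.2}$$
The polynomials $\omega_\beta$, $\beta\in H$, span the same space as the monomials $\mathbf z^\beta$, $\beta\in H$. Also, $\omega_\beta(\mathbf z_\gamma)\ne0$ exactly when $\beta\le\gamma$. Hence the columns of (1.1) at the points $\mathbf z_\beta$, $\beta\in H$, form a basis, and $L_Hf$ interpolates $f$ at these points (cf. [5]). We call it the *Newton basis* of the enumeration.

This basis is dual feasible if and only if $f\ge L_Hf$ on $Z$ [13, section 2]. Its value $E[L_Hf(\mathbf X)]$ is then a lower bound computable from the moments. The bases of [13] are Newton bases: one lists the nodes indexed by the set $K_j$ of that paper directly after the first $m$ nodes.

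**Definition 2.1.** The *corners* of $H$ are the minimal elements of $N\setminus H$. Assign a sign $\sigma_\alpha=\pm1$ to each corner. A function is *$\sigma$-convex* if, for each corner $\alpha$, all its divided differences of order $\alpha$ are zero or have the sign $\sigma_\alpha$. A basis is *$\sigma$-universal* if it is dual feasible in (1.1) for every $\sigma$-convex function. If all signs are $+1$, we simply say *universal*.

**Definition 2.2.** For $\alpha\in N$ and $J\subset\{1,\dots,s\}$, the *tile* with apex $\alpha$ and directions $J$ is
$$\langle\alpha,J\rangle=\{\beta\in N:\ \beta_j\ge\alpha_j\text{ for }j\in J,\ \ \beta_j=\alpha_j\text{ for }j\notin J\}.$$
A *tiling* of $N\setminus H$ with apexes in $\mathcal A\subset N$ is a system of weights $w(\alpha,J)\ge0$, $\alpha\in\mathcal A$, such that
$$\sum_{\alpha,J}w(\alpha,J)\,\mathbf 1_{\langle\alpha,J\rangle}=\mathbf 1_{N\setminus H}.\tag{2.3}$$
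We call $H$ *tileable* if there is a tiling with apexes at its corners.

System (2.3) has a 0–1 matrix with $|Z|$ rows and at most $|Z|^2$ columns.

## 3. A theorem on the sign of the interpolation remainder.

Let $D_{\alpha,J}f(\mathbf z)$ be obtained from $[\alpha]f$ by replacing the last node $z_{j\alpha_j}$ with $z_j$ for every $j\in J$. If $\omega_\alpha(\mathbf z)\ne0$, this is a divided difference of order $\alpha$. Otherwise we read the product $\omega_\alpha(\mathbf z)D_{\alpha,J}f(\mathbf z)$ as zero.

**Theorem 3.1.** *For a lower set $H\subset N$ and a set $\mathcal A\subset N$, the following are equivalent.*

(i) *For every increasingly enumerated support with $|Z_j|=n_j+1$, the Newton basis is dual feasible for every $f$ whose divided differences of the orders in $\mathcal A$ are nonnegative.*

(ii) *The same holds on the supports $Z_j=\{0,1,\dots,n_j-1,t\}$, for arbitrarily large $t$.*

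(iii) *The set $N\setminus H$ has a tiling with apexes in $\mathcal A$.*

*If $w$ is such a tiling, then for every support, enumeration and function $f$,*
$$f(\mathbf z)-L_Hf(\mathbf z)=\sum_{\alpha,J}w(\alpha,J)\,\omega_\alpha(\mathbf z)\,D_{\alpha,J}f(\mathbf z),\qquad\mathbf z\in Z.\tag{3.1}$$

*Proof.* For a function $g$ on $Z_j$ and $x\in Z_j$,
$$\sum_{b\ge a}[z_{j0},\dots,z_{jb}]g\ \omega_{j,b}(x)=\omega_{j,a}(x)\,[z_{j0},\dots,z_{j,a-1},x]g,$$
because both sides are the error of interpolation at the first $a$ nodes. Applying this in each variable $j\in J$ gives
$$\sum_{\beta\in\langle\alpha,J\rangle}[\beta]f\,\omega_\beta(\mathbf z)=\omega_\alpha(\mathbf z)D_{\alpha,J}f(\mathbf z).\tag{3.2}$$
Together with (2.2) and (2.3), this proves (3.1). For the increasing enumeration every $\omega_\alpha$ is nonnegative on $Z$, so (iii) implies (i). Clearly (i) implies (ii).

Assume (ii). We shall recover a tiling as a limit of Farkas multipliers. Put $\mathbf t=(t,\dots,t)$. The functional $R(f)=f(\mathbf t)-L_Hf(\mathbf t)$ is nonnegative whenever the finitely many divided differences $D$ with order $\alpha(D)\in\mathcal A$ are nonnegative at $f$. Since $\omega_\alpha(\mathbf t)>0$, Farkas' lemma gives
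$$R=\sum_Dc_D(t)\,\omega_{\alpha(D)}(\mathbf t)\,D,\qquad c_D(t)\ge0.$$
We label each $D$ by the subscripts of its nodes, so the index set does not depend on $t$. Evaluation at $\omega_\beta/\omega_\beta(\mathbf t)$ yields
$$\mathbf 1_{N\setminus H}(\beta)=\sum_Dc_D(t)\,\kappa_D(\beta,t),\qquad\beta\in N.\tag{3.3}$$
Here, if $D$ has order $\alpha$ and nodes $V_1\times\cdots\times V_s$,
$$\kappa_D(\beta,t)=\prod_j\frac{\omega_{j,\alpha_j}(t)}{\omega_{j,\beta_j}(t)}\,[V_j]\omega_{j,\beta_j}.$$

The polynomials $\omega_{j,b}(x)=x(x-1)\cdots(x-b+1)$ do not depend on $t$. The $j$th factor of $\kappa_D$ is $0$ if $\beta_j<\alpha_j$ and $1$ if $\beta_j=\alpha_j$. Let $\beta_j>\alpha_j$. If $t\notin V_j$, then $[V_j]\omega_{j,\beta_j}$ is constant in $t$, and the factor tends to $0$ as $t\to\infty$. If $t\in V_j$, the explicit formula for a divided difference gives
$$[V_j]\omega_{j,\beta_j}=\frac{\omega_{j,\beta_j}(t)}{\prod_{v\in V_j\setminus\{t\}}(t-v)}+O(1/t),$$
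and the factor tends to $1$. Consequently
$$\kappa_D(\cdot,t)\longrightarrow\mathbf 1_{\langle\alpha,J\rangle},\qquad J=\{j:t\in V_j\}.\tag{3.4}$$

It remains to bound the multipliers. Equation (3.3) can be written as
$$\sum_{\alpha(D)=\beta}c_D(t)=\mathbf 1_{N\setminus H}(\beta)-\sum_{\alpha(D)\le\beta,\ \alpha(D)\ne\beta}c_D(t)\,\kappa_D(\beta,t).$$
The $\kappa_D$ are bounded and the $c_D$ are nonnegative, so induction on $|\beta|$ shows that all $c_D(t)$ are bounded. They therefore converge along a sequence $t\to\infty$. By (3.4), the limit of (3.3) is a tiling with apexes in $\mathcal A$. $\square$

Thus, whenever the Newton basis is dual feasible in the sense of (i), there is a remainder formula that proves it term by term. The tilings constructed below have weights 0 and 1. We do not know whether such weights always suffice.

**Theorem 3.2.** *Fix a support, an enumeration and signs $\sigma$. If the Newton basis is $\sigma$-universal, then*
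$$\sigma_\alpha\omega_\alpha\ge0\ \text{ on }Z\quad\text{for every corner }\alpha.\tag{3.5}$$
*If $H$ is tileable, then (3.5) is also sufficient.*

*Proof.* Distinct corners are incomparable, so $f=\sigma_\alpha\omega_\alpha$ is $\sigma$-convex by (2.1). For this function $L_Hf=0$, which gives (3.5). Sufficiency follows from (3.1). $\square$

*Example* 3.1. Let $s=2$, and let the corners be $(a_i,b_i)$ with $a_1>\dots>a_k$ and $b_1<\dots<b_k$, $k\ge1$. Then $H$ is tileable if and only if, for some $p\in\{1,\dots,k\}$,
$$b_{i+1}=b_i+1\quad(i<p),\qquad a_{i+1}=a_i-1\quad(p\le i<k).$$
For sufficiency, take $J=\{1\}$ at the corners $i<p$, $J=\{1,2\}$ at corner $p$, and $J=\{2\}$ at the others.

For necessity, let $x_i$ and $y_i$ be the total weights at corner $i$ of the tiles with $2\in J$ and with $1\in J$, respectively. The points $(a_i,b_{i+1})$ and $(a_{i-1},b_{i+1})$ give $x_i+y_{i+1}=1$ and $x_{i-1}+y_{i+1}\le1$. Hence $x_1\le\dots\le x_{k-1}$. If $b_{i+1}-b_i\ge2$, the point $(a_i,b_i+1)$ forces $x_i=1$. If $a_i-a_{i+1}\ge2$, the point $(a_{i+1}+1,b_{i+1})$ forces $x_i=0$. So we may take for $p$ the first $i<k$ with $x_i=1$, or $p=k$ if there is none.

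In higher dimensions the criterion is more delicate, already for binary variables. Let all $n_j=1$. The complements of the sets $\operatorname{supp}\beta$, $\beta\notin H$, form a simplicial complex $\Gamma_H$. Corners correspond to its facets $F$, and tiles at corners to intervals $[R,F]=\{\rho:R\subset\rho\subset F\}$. Thus $H$ is tileable exactly when $\Gamma_H$ has a fractional partition into such intervals.

In particular, every partitionable complex, and hence every shellable one, gives a tileable $H$. One might expect the exact condition for pure complexes to be that $\Gamma_H$ is Cohen–Macaulay. By [6], this means that the ideal of the missing monomials has a linear resolution.

**Proposition 3.3.** *For binary variables, the Cohen–Macaulay property of $\Gamma_H$ is neither necessary nor sufficient for $H$ to be tileable.*

*Proof.* Björner's complex with facets $123,124,134,234,156$ is partitionable but not Cohen–Macaulay [4, Example 2.6].

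For the other direction we add weights to the argument of Duval, Goeckner, Klivans and Martin [4]. Let $\Xi$ be the complex with facets
$$0123,\ 0125,\ 0256,\ 1234,\ 1249,\ 1256,\ 1269,\ 1347,\ 1457,\ 1458,\ 1489,\ 1569,\ 1589,\ 4578.$$
Let $Q$ consist of its faces that meet $\{1,5,9\}$, and put $\Lambda=\Xi\setminus Q$. The complex formed by gluing $k$ copies of $\Xi$ along $\Lambda$ is Cohen–Macaulay for every $k$ [4, Proposition 2.3 and section 3.1].

Suppose that it has a fractional partition for arbitrarily large $k$. The intervals with bottom in $\Lambda$ have total weight at most $|\Lambda|$, hence at most $|\Lambda|/k$ in some copy. Passing to a limit, we get a fractional partition of $Q$ into intervals $[R,F]$ with $R\in Q$. The weights at each facet $F$ sum to one, so they define a random face $R_F\in Q$. For every $\rho\in Q$,
$$\sum_{F\supset\rho}P(R_F\subset\rho)=1.$$

The triangle $489$ lies only in $1489$, so $9\in R_{1489}$ almost surely. The triangle $148$ lies only in $1489$ and $1458$, so $R_{1458}\subset148$, and therefore $1\in R_{1458}$. Thus the edge $45$ is covered only from $1457$ and $4578$. The triangles $157$ and $578$ each lie in a single facet, so $R_{1457}\subset157$ and $R_{4578}\subset578$. The equation for the edge $45$ becomes
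$$P(R_{1457}=\{5\})+P(R_{4578}=\{5\})=1.$$
The permutation $(0\,7)(2\,4)(6\,8)$ preserves $Q$ and gives the same equation for $0125$ and $0256$. The vertex $5$ is then covered with weight at least two, a contradiction. $\square$

## 4. Bounds for the MDMP on a graph.

Let $G$ be a graph on $\{1,\dots,s\}$, $s\ge2$, and let $2\le r\le m\le m_j\le n_j$ for all $j$. Define
$$H(G,r)=\{\alpha:\ |\alpha|\le m,\ \operatorname{supp}\alpha\text{ is a clique with at most }r\text{ vertices}\}\ \cup\ \{ae_j:\ 0\le a\le m_j,\ 1\le j\le s\}.$$
A star gives the set of [13], and the complete graph with $r=m$ gives the set of [14]. The corners are of four types:

- I. $e_i+e_j$, where $i\ne j$ are nonadjacent.
- II. $e_K$, where $K$ is a clique with $r+1$ vertices.
- III. $\alpha$ with $|\alpha|=m+1$ whose support is a clique with between $2$ and $r$ vertices.
- IV. $(m_j+1)e_j$, provided $m_j<n_j$.

Every corner of type III or IV has an entry at least $2$. A graph is *chordal* if it has no induced cycle of length at least four.

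**Theorem 4.1.** (a) *If $G$ is chordal, then $H(G,r)$ is tileable. Its $\sigma$-universal Newton bases are exactly those satisfying (3.5), and the increasing enumeration gives a universal basis.*

(b) *If $G$ is not chordal, then no Newton basis of $H(G,r)$ is $\sigma$-universal, for any support, enumeration and signs $\sigma$.*

*Proof.* (a) The vertices of a chordal graph can be numbered so that the earlier neighbors of each vertex form a clique [9]. Fix such a numbering. We partition the vectors $\beta\notin H(G,r)$ into tiles, according to $K=\operatorname{supp}\beta$.

*Case* I: $K$ is not a clique. Let $j=\max K$. By the choice of the numbering, $K$ contains a nonneighbor of $j$. Let $i$ be the smallest one. The vectors leading to a given pair $(i,j)$ are those with $\beta_i,\beta_j\ge1$ that vanish at all $k>j$ and at all nonneighbors $k<i$ of $j$. They form a tile with apex $e_i+e_j$.

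*Case* II: $K$ is a clique with more than $r$ vertices. Let $K'$ consist of its $r+1$ largest vertices, and put $i=\min K'$, $j=\max K'$. The vectors leading to $K'$ are positive on $K'$, arbitrary at the neighbors $k<i$ of $j$, and zero elsewhere. Indeed, all these supports are cliques by the choice of the numbering. They form a tile with apex $e_{K'}$.

*Case* III: $K$ is a clique with $2\le|K|\le r$, so that $|\beta|\ge m+1$. Decrease the last entry that exceeds $1$, one unit at a time, until the sum is $m+1$. The result is a corner $\alpha$ with support $K$. If $k$ is the last index with $\alpha_k\ge2$, the vectors leading to $\alpha$ form the tile $\langle\alpha,\{l\in K:l\ge k\}\rangle$.

*Case* IV: $K=\{j\}$. These vectors form the tile $\langle(m_j+1)e_j,\{j\}\rangle$.

The remaining assertions follow from Theorem 3.2.

(b) Let $C$ be the vertex set of an induced cycle of length at least four, and suppose that a Newton basis is $\sigma$-universal. Every $j\in C$ has a nonneighbor in $C$. By (3.5), $x-z_{j0}$ therefore has a constant sign $\varepsilon_j$ on $Z_j\setminus\{z_{j0}\}$, and $\sigma_{e_i+e_j}=\varepsilon_i\varepsilon_j$ for nonadjacent $i,j\in C$. Put
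$$\varphi_j(x)=\max\Big\{0,\frac{z_{j1}-x}{z_{j1}-z_{j0}}\Big\},\qquad g(\mathbf z)=\prod_{j\in C}\varphi_j(z_j).$$

Each $\varphi_j$ is nonnegative, and its first divided differences are zero or have the sign $-\varepsilon_j$. Also, $g$ does not depend on the variables outside $C$. Hence $g$ satisfies the sign conditions of type I. Its divided differences of type II vanish, since $C$ contains no triangle. By (2.1), the function
$$f=g+M\sum_{\alpha\text{ of type III or IV}}\sigma_\alpha\omega_\alpha$$
is $\sigma$-convex for large $M$, and $L_Hf=L_Hg$.

Evaluate at $\mathbf z^*=\mathbf z_{e_C}$. The added polynomials vanish there, because their orders have an entry at least $2$. So $f(\mathbf z^*)=g(\mathbf z^*)=0$. In $L_Hg(\mathbf z^*)$ only the orders $e_K$ with $K\subset C$ contribute, and $[e_K]g\ \omega_{e_K}(\mathbf z^*)=(-1)^{|K|}$. Those in $H$ come from the empty set, the vertices and the edges of the cycle. Thus
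$$L_Hf(\mathbf z^*)=1-|C|+|C|=1>f(\mathbf z^*),$$
contrary to dual feasibility. $\square$

Case I parallels Fröberg's theorem [8] that the nonedges of $G$ generate an ideal with a linear resolution exactly when $G$ is chordal. Case III is a decomposition of the kind used by Eliahou and Kervaire [7].

The assumption on $f$ in [13] makes no reference to the star. In our notation it is the following.

*Assumption* 1. The function $f$ has nonnegative divided differences of the orders $(m_j+1)e_j$, $e_i+e_j$ and $ae_i+be_j$, for all $i\ne j$ and all $a,b\ge1$ with $a+b=m+1$. Orders outside $N$ are ignored.

**Corollary 4.2.** *The increasing Newton basis of $H(G,2)$ is dual feasible on all supports, for all $f$ satisfying Assumption 1, if and only if $G$ is a forest.*

*Proof.* A forest is chordal, and all its corners occur in Assumption 1. So Theorem 4.1(a) applies.

Otherwise $G$ has an induced cycle $C$, possibly a triangle. Suppose that (2.3) holds with apexes among the orders of Assumption 1. Multiply it by $(-1)^{|\beta|}$ and sum over $\beta\le e_C$. Only apexes $e_i+e_j$ contribute, and each of their tiles gives $0$ or $1$. The left side is therefore nonnegative, while the right side is $-(1-|C|+|C|)=-1$. Now apply Theorem 3.1. $\square$

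We next make (3.5) explicit for a tree, with all signs $+1$. A corner polynomial has constant sign on $Z$, apart from zeros, only if each of its univariate factors does. The corners of type III thus require this of $\omega_{j,1},\dots,\omega_{j,m}$. Equivalently, each of $z_{j0},\dots,z_{j,m-1}$ must be the smallest or the largest element not yet listed. We call such a list a *peeling*.

Let $u_j(a)$ count how often the largest element is chosen in the first $a$ steps. Then $\omega_{j,a}$ has the sign $(-1)^{u_j(a)}$. On an edge $ij$, the sum $u_i(a)+u_j(m+1-a)$ must be even for all $a$. It changes by at most one when $a$ increases by one, so it is constant. Hence the universal Newton bases of a tree are given by the enumerations that start with peelings and satisfy
$$u_i(a)+u_j(m+1-a)=q_{ij}\quad(1\le a\le m)\quad\text{for some even }q_{ij},\text{ on each edge }ij,\tag{4.1}$$
$$u_i(1)=u_j(1)\quad\text{for nonadjacent }i,j,\tag{4.2}$$
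$$\omega_{j,m_j+1}\ge0\ \text{ on }Z_j\quad\text{if }m_j<n_j.\tag{4.3}$$

Condition (4.3) can always be met by continuing the peeling suitably. By (4.1), any of the $2^m$ peelings of $Z_1$ determines all the others, and vertices at even distance have the same sequence $u_j$. For a star, (4.2) is then automatic, and we recover the orders of the Min Algorithm of [13]. For every other tree, (4.2) says that $u_1(1)\equiv u_1(m)\pmod 2$, which leaves $2^{m-1}$ choices.

Suppose now that the moments of $H(G,2)$ are known for a connected graph $G$, not necessarily chordal. Each spanning tree supplies the bases just described. For fixed peelings, the optimization of the remaining nodes was treated in [12]. The following algorithm deals with the peelings and the tree as well. Its spanning tree step follows Hunter [11].

Let $O$ be the set of points $\mathbf o\in Z$ such that each $o_j$ is an end (the minimum or the maximum) of $Z_j$, and all coordinates but at most one are at the same end. Thus $|O|\le2s+2$. A spanning tree is *compatible* with $\mathbf o$ if any two coordinates at different ends are adjacent in it. For two points of $O$ every tree is compatible. For the others only one star is.

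**Tree Algorithm.** Carry out Steps 1–3 for each $\mathbf o\in O$ that has a compatible spanning tree in $G$. Let $f_j$ and $f_{ij}$ be obtained from $f$ by fixing all other variables at $\mathbf o$.

*Step* 1. For each $j$, find the minimum $v_j$ of $E[f_j(X_j)]$ in the univariate problem with moments up to order $m_j$.

*Step* 2. For each edge $ij$ of $G$, find the maximum $c_{ij}$ of $E[p_{ij}(X_i,X_j)]$, where
$$p_{ij}(x,y)=\sum_{a,b\ge1,\ a+b\le m}[(a,b)]f_{ij}\ \omega_{i,a}(x)\,\omega_{j,b}(y).\tag{4.4}$$
The maximum is over the pairs of peelings that start at $o_i,o_j$ and satisfy (4.1). Different edges may use different peelings of the same $Z_i$.

*Step* 3. With $T$ ranging over the compatible spanning trees of $G$, put
$$B(\mathbf o)=\sum_jv_j-(s-1)f(\mathbf o)+\max_T\sum_{ij\in T}c_{ij}.$$

*Step* 4. Return $B=\max_{\mathbf o}B(\mathbf o)$.

**Theorem 4.3.** *Let $G$ be connected and let $f$ satisfy Assumption 1. Then $E[f(\mathbf X)]\ge B$. Moreover, $B$ is at least the value of every universal Newton basis of $H(T,2)$, for every spanning tree $T$ of $G$. For rational data, with $f$ given by an oracle, $B$ is computable in time polynomial in $s$, $\max_jn_j$ and the bit length of the nodes, moments and function values.*

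*Proof.* Let $T$ be compatible with $\mathbf o$, and take any enumeration with $\mathbf z_0=\mathbf o$. In (2.2), the terms with supports $\emptyset$, $\{j\}$ and $\{i,j\}$ add up, respectively, to
$$f(\mathbf o),\qquad f_j-f(\mathbf o),\qquad g_{ij}:=f_{ij}-f_i-f_j+f(\mathbf o).$$
The orders whose support is not a clique of $T$ are partitioned by the tiles of Case I. Each such tile has a nonnegative sum, by (3.2), compatibility and Assumption 1. Hence
$$f(\mathbf z)\ge\sum_jf_j(z_j)-(s-1)f(\mathbf o)+\sum_{ij\in T}g_{ij}(z_i,z_j).\tag{4.5}$$
This inequality depends on the enumeration only through $\mathbf o$, so each edge may now use its own peelings. The tiles of Case III with $K=\{i,j\}$, together with (3.2) and (4.1), give $g_{ij}\ge p_{ij}$. Taking expectations in (4.5) proves $E[f(\mathbf X)]\ge B$.

Next consider a universal Newton basis of $H(T,2)$, and put $\mathbf o=\mathbf z_0$. By (4.2), coordinates at different ends are adjacent in $T$. Since $T$ has no 4-cycle, $\mathbf o\in O$, and $T$ is compatible with it. We have
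$$L_Hf=\sum_j\ell_j-(s-1)f(\mathbf o)+\sum_{ij\in T}p_{ij},$$
where $\ell_j$ interpolates $f_j$ at the first $m_j+1$ nodes. By (4.3), $\ell_j\le f_j$ on $Z_j$, so $E[\ell_j(X_j)]\le v_j$. Also $E[p_{ij}]\le c_{ij}$. Thus the value of the basis is at most $B(\mathbf o)$.

As to the running time, Step 1 solves linear programs with $n_j+1$ variables, and Step 3 is a maximum spanning tree problem. In Step 2, fix an even $q=q_{ij}$ with $0\le q\le m+1$. The terms of (4.4) with a given $a$ add up to
$$\omega_{i,a}(x)\big(Ih_a(y)-h_a(o_j)\big),\qquad h_a(y)=[z_{i0},\dots,z_{ia}]f_{ij}(\cdot,y),\tag{4.6}$$
where $I$ denotes interpolation at the first $m+1-a$ nodes of $Z_j$.

The polynomial (4.6) depends only on three unordered sets: the first $a$ nodes of $Z_i$, its first $a+1$ nodes, and the first $m+1-a$ nodes of $Z_j$. These sets are determined by $u_i(a)$, $u_i(a+1)$ and $q-u_i(a)$. We may therefore assign the expectation of (4.6) as a weight to the arc
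$$(a,u_i(a))\to(a+1,u_i(a+1)).$$
Each weight is computable from the given moments in polynomial time.

The values $u_i(1)$ and $u_j(1)$ are fixed by $\mathbf o$. The pairs of peelings with the given $q$ correspond to the paths from $(1,u_i(1))$ to $(m,q-u_j(1))$ with steps $(1,0)$ and $(1,1)$. Since $m\ge2$, such a path exists for some even $q$. Hence $c_{ij}$ is found by $O(m)$ longest path computations in acyclic graphs with $O(m^2)$ arcs. $\square$

## 5. Numerical examples.

The first example shows the gain from choosing the tree. The second shows the gain from treating the edges separately.

*Example* 5.1. Divide a family of events into $s$ groups of sizes $n_j\ge3$, and let $X_j$ count the events of group $j$ that occur. The divided differences of order $\alpha$ of $f=\mathbf 1_{\{\mathbf 0\}}$ are zero or have the sign $(-1)^{|\alpha|}$. So Assumption 1 holds for $m=3$ and odd $m_j$.

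At $\mathbf o=\mathbf 0$, condition (4.1) allows two pairs of peelings. Either both are $(0,1,2)$, or they are $(0,n_i,n_i-1)$ and $(0,n_j,n_j-1)$. Write $S^{ij}_{ab}=E\big[\binom{X_i}{a}\binom{X_j}{b}\big]$, and let $U_j$ be the sharp univariate upper bound for $P(X_j>0)$. For every tree $T$ we obtain
$$P(\mathbf X\ne\mathbf 0)\le\sum_jU_j-\sum_{ij\in T}\max\left\{S^{ij}_{11}-S^{ij}_{21}-S^{ij}_{12},\ \frac1{n_in_j}\Big(3S^{ij}_{11}-\frac{2S^{ij}_{21}}{n_i-1}-\frac{2S^{ij}_{12}}{n_j-1}\Big)\right\}.\tag{5.1}$$
If one keeps only the first entry of each maximum and replaces $U_j$ by the third order Bonferroni bound, one gets a case of Dohmen's inequality [3].

Consider System I of [13, Example 5.2], with four groups of three events and $m_j=3$. Its sixteen outcomes give the following values of $\mathbf X$:
$$0011,\ 1101,\ 1000,\ 1200,\ 2111,\ 1211,\ 1100,\ 0100,\ 1002,\ 1112,\ 1101,\ 1211,\ 1112,\ 1111,\ 1101,\ 0000.$$
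Take for $T$ the path $2$–$1$–$4$–$3$, which uses as many moments as the star. Since $m_j=n_j$, we have $U_j=P(X_j>0)$. On each edge $X_i+X_j\le3$, so the first entry of the maximum equals $P(X_i>0,X_j>0)$. The support of each nonzero vector above induces a subtree of $T$, which has one more vertex than it has edges. Hence (5.1) is an equality for all three distributions considered in [13].

| | Cherry tree bound [13, Table 1] | Min Algorithm [13, Table 1] | Bound (5.1) | True value |
|---|---|---|---|---|
| Case 1 | 0.785 | 0.697 | 0.674 | 0.674 |
| Case 2 | 0.900 | 0.801 | 0.789 | 0.789 |
| Case 3 | 1 | 1 | 0.9687 | 0.9687 |

*Example* 5.2. Let $s=3$, $m=m_j=3$ and $Z_j=\{0,\dots,n\}$ with $n\ge4$. Let $G$ be the star with center $1$. Take the moments of a vector that equals $(1,1,0)$ or $(n,0,n)$, each with probability $1/2$.

At $\mathbf o=\mathbf 0$, inequality (4.5) is an equality at both points. Use the peelings $(0,1,2)$ on the edge $12$ and $(0,n,n-1)$ on the edge $13$. Then $p_{ij}=g_{ij}$ at both points. The cubic that interpolates $f_j$ at $0,1,n-1,n$ is a minorant of $f_j$, so $v_j=E[f_j(X_j)]$. Thus $B=E[f(\mathbf X)]$ for every $f$ satisfying Assumption 1.

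No basis of the Min Algorithm contains both points. Indeed, a basis containing $(1,1,0)$ has $z_{30}=0$, and $1$ is among the first three nodes of $Z_1$. By (4.1), $u_1(3)$ is even, so these nodes are $0,1,2$. This excludes $(n,0,n)$.

If the divided differences in Assumption 1 are positive, as they are for $f=e^{z_1+z_2+z_3}$, then (3.1) gives $f>L_Hf$ at every point outside the basis. For such $f$, every bound of the Min Algorithm is strictly smaller than $B$, although the same moments are used.
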